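\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\be}{\mathbf e}
\newcommand{\bi}{\mathbf i}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\rl}{r_{\rm lin}}
\newcommand{\rn}{r_{\rm noisy}}
\newcommand{\re}{r_{\rm exact}}
\DeclareMathOperator{\Var}{Var}

\title{Solving Elliptic PDEs From Sampled Coefficients:\\ Homogenization Barrier, Third-Order Correction\\ and Minimax Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
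\maketitle

\begin{abstract}
We determine how accurately the equation $-\nabla\cdot(a\nabla u)+Vu=f$ on a hypercube can be solved when the operator, as well as the right-hand side, is seen only through $n$ random samples. We prove upper and lower bounds that match up to constants for every dimension $d\ge2$, every H\"older smoothness $\alpha>0$, every noise level $\sigma\in[0,1]$ and every Sobolev norm up to $H^1$ (up to $H^2$ if $\alpha\ge1$). In weak norms the rate predicted by linearization can fail by a power of $n$. The cause is homogenization: fine layers in $a$ change the effective conductivity while their orientation stays hidden from the sample. With unit noise, smooth averages of $u$ can be computed at the Monte Carlo rate if and only if $\alpha\ge d/4$. With exact samples, the $L^2$ exponent changes at $\alpha=1/3$ in every dimension, and a further exponent appears for averages when $\alpha>1$. One estimator, a third-order correction of a plug-in solver, attains all these rates.
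\end{abstract}

\section{Introduction}

Machine learning solvers for partial differential equations (PDEs), such as the Deep Ritz Method (DRM) \cite{EYu} and Physics-Informed Neural Networks (PINNs) \cite{Raissi}, replace the mesh by a random sample. They evaluate the data of the equation at independent points and fit a solution to what they see there. Their accuracy is therefore limited by the information in the sample, whatever architecture and optimizer are used.

Lu, Chen, Lu, Ying and Blanchet \cite{Lu} studied this limit for the Schr\"odinger equation with a known operator and a sampled right-hand side. For solutions in $H^s$ they found the minimax squared $H^1$ error $n^{-\frac{2s-2}{d+2s-4}}$. Their bound for DRM is the slower $n^{-\frac{2s-2}{d+2s-2}}$. They traced the gap to the sampling of $\int|\nabla u|^2$, and closed it for Fourier estimators by giving that term extra points, which are free when the operator is known. In a heterogeneous medium the term is $\int a|\nabla u|^2$, and each point costs a measurement or an evaluation of $a$. The solution also depends nonlinearly on $a$. This leads to the following question.

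\begin{quotation}
\emph{How many random samples does it take to solve an elliptic equation when the equation itself is known only through those samples?}
\end{quotation}

One would expect the answer to come from linearizing the solution map. Elliptic smoothing would then damp the unresolved high frequencies of the coefficient, and averages of the solution would converge at the Monte Carlo rate. We show that this is wrong when the smoothness is small relative to the dimension. An oscillation of amplitude $\delta$ in $a$ moves the solution by $\delta^2$ on the macroscopic scale, however short its wavelength is. The size of this effect depends on the orientation of the oscillation, and only pairs of nearby sample points carry information about orientation. We call the resulting obstruction the \emph{homogenization barrier}. We compute its exact order and show that it is the only obstruction beyond the linear one.

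\subsection{Related Works}

\paragraph{Statistical Limits of PDE Solvers.} The closest work is \cite{Lu}. Later results include optimal rates for gradient descent \cite{LBY}, contraction rates for Bayesian PINNs \cite{ZhaoLu} and optimal recovery for consistent PINNs \cite{Bonito}. In all of them the operator is given. In PDE-constrained regression \cite{Nickl,Darcy} the coefficient is unknown, but one observes the solution and estimates the coefficient, which is the reverse of our problem.

\paragraph{Information Complexity.} Werschulz \cite{Wer} allows partial information on the coefficients, in the energy norm and with bounded deterministic noise. Heinrich \cite{Hei} finds the randomized complexity of elliptic equations with a fixed smooth operator. Krieg, Novak and Sonnleitner \cite{KNS} show that exact i.i.d.\ samples recover a smooth function in $L^p$, $p<\infty$, without logarithmic loss. Our pilot estimator is a version of that result which allows noise. We know of no earlier sharp rate in norms weaker than the energy norm when the operator is sampled at i.i.d.\ points.

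\paragraph{Nonlinear Functionals.} The exponent $4\alpha/(d+4\alpha)$ and the elbow at $d/4$ are classical for integral functionals \cite{BR,BM}. From this literature we take the expansion around a pilot \cite{Laurent,Robins}, the observation that third order is enough \cite{BM,KP}, and Laurent's device of projecting all arguments of a form but one \cite{Laurent}. These results do not settle our problem. The forms that arise here are compositions of singular integral operators with rough coefficients, and the target is a function. The classical lower bounds do not transfer either, because under a known noise law a local functional such as $\int a^2$ is estimated by a sample mean. Differences over close pairs, which we also use, are a standard tool in variance estimation under random design \cite{Shen}. Recent work on that problem also finds a change of behavior at smoothness one \cite{AL,DMRW}, and \cite{DMRW} uses a two-scale construction.

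\paragraph{Homogenization.} The quadratic, direction-dependent effect of small oscillations on the effective conductivity is the subject of small-amplitude homogenization \cite{Tartar}. We prove the quantitative form that we need.

\subsection{Contribution}

\begin{itemize}
\item We find the minimax risk up to constants, jointly in the sample size and the noise level, with no lower restriction on the smoothness (Theorem \ref{thm:main}). Table \ref{tab} lists the main cases.
\item We prove the homogenization barrier for all estimators. It holds even if $V$ and $f$ are smooth and known, the noise law is known, or there is no noise at all.
\item We construct an optimal estimator. Its control variates turn products of residuals into products of differences of residuals, and a weighted square function estimate converts this into a smaller variance.
\item In $H^1$ with unit noise and $s=\alpha+1$, our rate is $n^{-\frac{2s-2}{d+2s-2}}$. The exponent that \cite{Lu} obtained for DRM is thus the information-theoretic limit once the leading coefficient is sampled.
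\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Norm} & \textbf{Noisy samples} ($\sigma=1$) & \textbf{Exact samples} ($\sigma=0$)\\ \hline\hline
$H^2$ ($\alpha\ge1$) & $n^{-\frac{2\alpha-2}{d+2\alpha}}$ & $n^{-\frac{2\alpha-2}{d}}$\\ \hline
$H^1$ & $n^{-\frac{2\alpha}{d+2\alpha}}$ & $n^{-\frac{2\alpha}{d}}$\\ \hline
$L^2$ & $n^{-\frac{2\alpha+2}{d+2\alpha}}+n^{-\frac{8\alpha}{d+4\alpha}}$ & $n^{-\frac{2\alpha+2}{d}}+n^{-\frac{8\alpha}{d}}$\\ \hline
$\cH^t$, $t<1-\frac d2$ & $n^{-1}+n^{-\frac{8\alpha}{d+4\alpha}}$ & $n^{-1-\frac{2\alpha}{d}}+n^{-\frac{4\alpha}{d}-\frac{4\alpha}{d+4(\alpha-1)_+}}$\\ \hline
\end{tabular}
\caption{Minimax squared error. In each sum the second term comes from the homogenization barrier. For $d=2$ the first terms in the $L^2$ row carry a factor $\log n$.}
\label{tab}
\end{table}

\section{Set-up}

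Let $\Omega=(0,1)^d$ with $d\ge2$. For $\theta=(\theta_1,\theta_2,\theta_3)=(a,V,f)$, let $u_\theta\in H_0^1(\Omega)$ be the weak solution of
\begin{equation}\label{pde}
-\nabla\cdot(a\nabla u)+Vu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}
The data range over
\[
\Theta=\{\theta:\ \|\theta_i\|_{C^\alpha}\le2\ (i=1,2,3),\ a\ge\tfrac12,\ V\ge0\}.
\]
Here $\|\cdot\|_{C^\alpha}$ is the largest of the sup norms of the derivatives of order less than $\alpha$ and the $(\alpha+1-\lceil\alpha\rceil)$-H\"older constants of those of order $\lceil\alpha\rceil-1$.

We write $\|\cdot\|_p$ for $L^p$ norms, $\langle\cdot,\cdot\rangle$ for the $L^2$ pairing and $\be_j$ for unit vectors. For $m$ a power of two, $\cQ_m$ is the partition of $\Omega$ into cubes (cells) of side $1/m$, and $3Q$ is the concentric triple of $Q$. Constants in $\lesssim$ and $\asymp$ depend only on $d$, $\alpha$, the norm index $t$ and integrability exponents. The sample size is assumed larger than such a constant.

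\subsection{Loss Function and Evaluation Metric}

Put $Du=(\nabla u,u,0)\in\R^{d+2}$ and $E(\theta)=\sum_i\theta_iE_i$, where
\[
E_1=\operatorname{diag}(I_d,0,0),\qquad E_2=\be_{d+1}\be_{d+1}^\top,\qquad E_3=-\be_{d+1}\be_{d+2}^\top-\be_{d+2}\be_{d+1}^\top .
\]
The Ritz energy of \eqref{pde} is $\frac12\langle E(\theta)(Du+\be_{d+2}),Du+\be_{d+2}\rangle$, and its minimizer satisfies
\begin{equation}\label{weak}
\langle E(\theta)(Du_\theta+\be_{d+2}),D\phi\rangle=0\qquad(\phi\in H_0^1).
\end{equation}

Let $\kappa=(\alpha\wedge1)/2$. We call $\theta$ \emph{admissible} if $a\ge\frac14$, $V\ge-1$ and $\max_i\|\theta_i\|_{C^\kappa}$ exceeds its supremum over $\Theta$ by at most one. The operator is then uniformly coercive, since the first Dirichlet eigenvalue of $\Omega$ is $\pi^2d$. For $F\in L^2(\Omega;\R^{d+2})$ define $\Gamma_\theta F=Dz$, where $z\in H^1_0$ solves
\[
\langle E(\theta)Dz,D\phi\rangle=\langle F,D\phi\rangle\qquad(\phi\in H_0^1).
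\]
The operator $\Gamma_\theta$ is self-adjoint on $L^2$. The next proposition, proved in Appendix \ref{app:reg}, contains the regularity theory that we use.

\begin{proposition}\label{prop:reg}
The following hold uniformly over admissible $\theta$.
\begin{enumerate}
\item[(i)] $\Gamma_\theta$ is bounded on $L^p$ for $1<p<\infty$.
\item[(ii)] If $F$ vanishes within distance $\rho$ of $x$, then $|\Gamma_\theta F(x)|\lesssim\rho^{-d}\|F\|_1$.
\item[(iii)] For $(i,j)\ne(1,1)$, the operator $E_i\Gamma_\theta E_j$ satisfies (ii) with $\rho^{1-d}$ in place of $\rho^{-d}$. It is also bounded from $L^p$ to $L^{pd/(d-p)}$ for $1<p<d$.
\end{enumerate}
\end{proposition}

Let $\varphi_k(x)=2^{d/2}\prod_j\sin(\pi k_jx_j)$ for $k\in\{1,2,\dots\}^d$. We measure errors in the norms
\[
\|u\|_{\cH^t}^2=\sum_k|k|^{2t}\langle u,\varphi_k\rangle^2 .
\]
For $t=0,1,2$ these are equivalent to the norms of $L^2$, $H_0^1$ and $H^2\cap H_0^1$. The last two are the metrics of DRM and PINN in \cite{Lu}. Negative values of $t$ measure the error in smooth averages of $u$.

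\subsection{Estimator Setting}

We observe
\[
(X_j,Y_j),\qquad Y_j=\theta(X_j)+\sigma\xi_j,\qquad j=1,\dots,n,
\]
where the $X_j$ are uniform on $\Omega$, the $\xi_j$ are $N(0,I_3)$, and all are independent. The noise level $\sigma\in[0,1]$ is known and may depend on $n$. The minimax risk is
\[
\cR_t=\inf_{\hat u}\sup_{\theta\in\Theta}\bE\|\hat u-u_\theta\|_{\cH^t}^2 ,
\]
with the infimum over all measurable functions of the sample.

Let $\tau=\max\{\sigma,n^{-\alpha/d}\}$, let $m_0$ be the largest power of two not exceeding $(n/\tau^2)^{1/(d+2\alpha)}$, and let $\eps=m_0^{-\alpha}$. The sample determines $\theta$ to resolution $1/m_0$ and accuracy $\eps$. We will often use
\begin{equation}\label{scales}
\eps^2\asymp\frac{\tau^2m_0^d}{n},\qquad m_0^d\le n,\qquad \eps\lesssim\tau\le1,\qquad\text{and}\quad m_0^d\asymp n,\ \ \eps\asymp\tau\ \text{ if }\tau>\sigma .
\end{equation}
Define
\[
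\rl=\frac{\tau^2}{n}\sum_{|k|_\infty\le m_0}|k|^{2t-2}\asymp
\begin{cases}
(\tau^2/n)^{\frac{2(\alpha+1-t)}{d+2\alpha}},&t>1-d/2,\\
(\tau^2/n)\log n,&t=1-d/2,\\
\tau^2/n,&t<1-d/2,
\end{cases}
\]
\[
\rn=\Big(\frac{\sigma^2}{n}\Big)^{\frac{8\alpha}{d+4\alpha}},\qquad
\re=n^{-\frac{4\alpha}{d}-\frac{4\alpha}{d+4(\alpha-1)_+}} .
\]

\begin{theorem}[Minimax rate]\label{thm:main}
Let $d\ge2$ and $\alpha>0$. Let $t\le1$, or $t\le2$ if $\alpha\ge1$. Uniformly in $\sigma\in[0,1]$,
\[
\cR_t\asymp\rl+\rn+\re .
\]
\end{theorem}

The two inequalities are Theorems \ref{thm:lower} and \ref{thm:upper}.

\section{Lower Bound}

Let $\Omega'=[\frac14,\frac34]^d$. Fix $u^\circ\in C_c^\infty(\Omega)$ with $\nabla u^\circ=c_0\be_1$ on $\Omega'$, scaled so that $c_0>0$ and $f^\circ=-\Delta u^\circ$ satisfies $\|f^\circ\|_{C^\alpha}\le2$.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $t\in\R$ we have $\cR_t\gtrsim\rl+\rn+\re$. This remains true if it is known that $V=0$ and $f=f^\circ$.
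\end{theorem}

In this section we write $u_a=u_{(a,0,f^\circ)}$, and $\cR_t$ denotes the risk of this smaller problem. Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $\Omega'$. For a cell $Q$, let $y_Q:Q\to\Omega$ be the affine rescaling and let $\chi_Q=\chi\circ y_Q$, extended by zero. Each perturbation below has the form $c\,m^{-\alpha}\sum_{Q\in\cQ_m}\chi_Q\cdot(\phi_Q\circ y_Q)$, with the $\phi_Q$ uniformly bounded in $C^{\lceil\alpha\rceil}$. Its $C^\alpha$ norm is $O(c)$. We take the constant $c$ so small that all our coefficients satisfy $\frac12\le a\le2$ and $(a,0,f^\circ)\in\Theta$. We also fix $0\le\psi\in C_c^\infty(-1,1)$ with $\int\psi^4=1$. The density $\psi^4$ has finite Fisher information.

\subsection{The Linear Term}

\begin{proposition}\label{prop:lin}
$\cR_t\gtrsim\rl$.
\end{proposition}

\begin{proof}
Let $m=4m_0$, $\delta=cm^{-\alpha}$ and $a=1+\delta\sum_Q\zeta_Q\chi_Q$. The sum is over the cells of $\cQ_m$ in $\Omega'$, and the $\zeta_Q$ are i.i.d.\ with density $\psi^4$. Let $n_Q$ be the number of sample points in $Q$. Call $Q$ \emph{light} if $n_Q\le2nm^{-d}$, which has probability at least $\frac12$. If $\tau>\sigma$, then $m^d\ge4n$ and light cells are empty. If $\tau=\sigma$, light cells satisfy $\delta^2n_Q/\sigma^2\lesssim1$.

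Fix $k$ with $k_1=|k|_\infty\le c_1m$, where $c_1$ is a small constant, and let $F(\zeta)=\langle u_a,\varphi_k\rangle$. Let $z_a\in H_0^1$ solve $-\nabla\cdot(a\nabla z_a)=\varphi_k$, and put $z^\circ=\varphi_k/(\pi|k|)^2$. Then
\[
\frac{\partial F}{\partial\zeta_Q}=-\delta\int\chi_Q\nabla u_a\cdot\nabla z_a,\qquad
\|\nabla(u_a-u^\circ)\|_2\lesssim\delta,\qquad\|\nabla(z_a-z^\circ)\|_2\lesssim\frac{\delta}{|k|}.
\]
Let $s_Q=-\operatorname{sign}\int\chi_Q\partial_1z^\circ$ on light cells and $s_Q=0$ on the others, and write $\partial_s=\sum_Qs_Q\partial/\partial\zeta_Q$. Since $|\sum_Qs_Q\chi_Q|\le1$,
\[
\bE\,\partial_sF\ge\frac{c_0\delta}{2}\sum_Q\Big|\int\chi_Q\partial_1z^\circ\Big|-\frac{C\delta^2}{|k|}.
\]
The second derivatives of $z^\circ$ are bounded, so the sum is at least $\|\chi\|_1\int_{\Omega'}|\partial_1z^\circ|-C/m$. Moreover $\int_{\Omega'}|\partial_1z^\circ|\gtrsim k_1/|k|^2\gtrsim1/|k|$. For small $c_1$ and large $n$ we obtain $\bE\,\partial_sF\gtrsim\delta/|k|$.

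We now use the van Trees argument \cite{GL}, conditionally on the design $X=(X_j)$. The score in direction $s$ is
\[
U=\sum_Qs_Q\Big(\frac{4\psi'(\zeta_Q)}{\psi(\zeta_Q)}+\frac\delta\sigma\sum_j\chi_Q(X_j)\xi_{j,1}\Big).
\]
When $\tau>\sigma$ the second summand is omitted, because the data do not depend on the light coordinates. In both cases $\bE[U^2\mid X]\lesssim m^d$. For an estimator $\hat F$ of finite risk, integration by parts in $\zeta$ gives $\bE[(\hat F-F)U\mid X]=\bE[\partial_sF\mid X]$. Taking expectations and using the Cauchy--Schwarz inequality,
\[
\bE(\hat F-F)^2\gtrsim\delta^2m^{-d}|k|^{-2}\asymp|k|^{-2}\tau^2/n .
\]
The prior does not depend on $k$. Multiplying by $|k|^{2t}$ and summing over $k_1=|k|_\infty\le c_1m$ proves the claim.
\end{proof}

\subsection{Hidden Laminates}

Let $\bar m\le m$ be powers of two, and let $A\subset\Omega'$ be a union of cells of $\cQ_m$ with $|A|\ge4^{-d}$. With $\delta=cm^{-\alpha}$ and independent uniform phases $\omega_Q\in[0,2\pi]$, define
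\begin{equation}\label{lam}
b_\ell(x)=\delta\sum_{Q\in\cQ_m,\,Q\subset A}\chi_Q(x)\cos(Nmx_\ell+\omega_Q),\qquad a_\ell=1+Z+b_\ell,\qquad\ell=1,2 .
\end{equation}
Here $Z$ is a random field, independent of the phases, whose restrictions to the cells of $\cQ_{\bar m}$ are independent. Let $\eta\ge\delta$ be a deterministic bound on $\|Z\|_\infty$. At every point, $b_1(x)$ and $b_2(x)$ have the same law. The two fields nevertheless have different effects on the compliance $\cC(a)=\langle f^\circ,u_a\rangle$.

\begin{lemma}\label{lem:lam}
There are constants $N$ and $\eta_0$, independent of $c$, such that for $\eta\le\eta_0$,
\[
\bE\,\cC(a_1)-\bE\,\cC(a_2)\gtrsim\delta^2,\qquad\Var\cC(a_\ell)\lesssim\eta^2\bar m^{-d}.
\]
If in addition the laws of the sample under the two priors are within total variation distance $\frac12$, then
\begin{equation}\label{fuzzy}
\delta^4\lesssim\cR_t+\eta^2\bar m^{-d}.
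\end{equation}
\end{lemma}

\begin{proof}
We have $\cC(a)=\max_{\phi\in H_0^1}\{2\langle f^\circ,\phi\rangle-\int a|\nabla\phi|^2\}$. Expanding around $u=u_{1+Z}$ gives
\[
\cC(a_\ell)=\cC(1+Z)-\int b_\ell|\nabla u|^2+\max_{\phi\in H_0^1}\Big\{-2\int b_\ell\nabla u\cdot\nabla\phi-\int a_\ell|\nabla\phi|^2\Big\}.
\]
The second term has mean zero. Let $\Pi$ be the orthogonal projection onto $\nabla H_0^1$. Since $\frac12\le a_\ell\le2$, the maximum lies between $\frac12$ and $2$ times $\|\Pi(b_\ell\nabla u)\|_2^2$. Also $\|b_\ell\nabla u-c_0b_\ell\be_1\|_2\le\delta\|\nabla(u-u^\circ)\|_2\le C\delta\eta$.

Put $\phi_\ell=\frac{\delta}{Nm}\sum_{Q\subset A}\chi_Q\sin(Nmx_\ell+\omega_Q)$, so that $\|\nabla\phi_\ell-b_\ell\be_\ell\|_\infty\le C\delta/N$. Then $b_1\be_1$ is within $C\delta/N$ of the gradient $\nabla\phi_1$. In contrast, $b_2\be_1$ is within $C\delta/N$ of the divergence-free field $(\partial_2\phi_2,-\partial_1\phi_2,0,\dots,0)$. One integration by parts gives $\|b_1\|_2^2\ge\delta^2|A|(\frac12\|\chi\|_2^2-C/N)$. Hence
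\[
\|\Pi(b_1\nabla u)\|_2\ge c_0\|b_1\|_2-C\delta(N^{-1}+\eta),\qquad\|\Pi(b_2\nabla u)\|_2\le C\delta(N^{-1}+\eta).
\]
Taking $N$ large and $\eta_0$ small proves the first claim.

Let $a'$ be obtained from $a=a_\ell$ by resampling it in one cell $S\in\cQ_{\bar m}$. Testing the maximum for $\cC(a')$ with $u_a$ gives $\cC(a)-\cC(a')\le4\eta\int_S|\nabla u_a|^2$. The Efron--Stein inequality bounds the variance by the sum over $S$ of $\bE(\cC(a)-\cC(a'))_+^2$ \cite[Theorem 3.1]{BLM}. This sum is at most $16\eta^2\bar m^{-d}\,\bE\|\nabla u_a\|_4^4$, and Proposition \ref{prop:reg}(i) gives the second claim.

Finally, an estimator $\hat u$ gives $\hat\cC=\langle f^\circ,\hat u\rangle$ with $|\hat\cC-\cC(a)|\le\|f^\circ\|_{\cH^{-t}}\|\hat u-u_a\|_{\cH^t}$. The first norm is finite because $f^\circ\in C_c^\infty(\Omega)$. With $\bE_\ell$ the expectation under the $\ell$-th prior, the total variation bound implies
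\[
\tfrac12\big(\bE\,\cC(a_1)-\bE\,\cC(a_2)\big)\le\sum_{\ell}\bE_\ell\big|\hat\cC-\bE\,\cC(a_\ell)\big|\le\sum_\ell\Big(\bE_\ell|\hat\cC-\cC(a_\ell)|+\sqrt{\Var\cC(a_\ell)}\Big),
\]
and \eqref{fuzzy} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

If $4\alpha\ge d$, then $\rn\le\sigma^2/n$ and $\re\le n^{-1-2\alpha/d}$. Both are at most $\tau^2/n\lesssim\rl$, so Proposition \ref{prop:lin} suffices. Assume from now on that $4\alpha<d$. We write $d_H$ for the Hellinger distance, whose properties are recalled in Appendix \ref{app:tools}.

\paragraph{The term $\rn$.} Let $\sigma>0$. In \eqref{lam} take $Z=0$, $A=\Omega'$, $\bar m=m$ and $\eta=\delta$. Given the design, observations in different cells are independent. In a cell with $n_Q\le1$ they have the same law under both priors. In any other cell, let $B,B'$ be independent copies of $(b_\ell(X_j))_{X_j\in Q}$. This vector is symmetric, so the $\chi^2$ divergence of the observations from those generated by $a=1$ is
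\[
\bE\exp(B\cdot B'/\sigma^2)-1\le\cosh(n_Q\delta^2/\sigma^2)-1 .
\]
Since $d_H^2\le\min\{2,\chi^2\}$, the triangle inequality shows that the cell contributes at most $Cn_Q(n_Q-1)\delta^4/\sigma^4$ to $d_H^2$. Summing and averaging over the design gives $d_H^2\lesssim n^2m^{-d-4\alpha}\sigma^{-4}$. This is at most $\frac14$ for a suitable $m\asymp(n/\sigma^2)^{2/(d+4\alpha)}$. Then $\delta^4\asymp\rn$, and $\delta^2m^{-d}=o(\delta^4)$ because $2\alpha<d$. Thus \eqref{fuzzy} gives $\cR_t\gtrsim\rn$.

\paragraph{The term $\re$ for $\alpha\le1$.} Use the same priors with $m^d\asymp n^2$ and $m^d\ge n^2$. With probability at least $\frac12$ no cell contains two points, and on that event the two conditional laws coincide. As before, \eqref{fuzzy} gives $\cR_t\gtrsim\delta^4\asymp n^{-8\alpha/d}=\re$.

\paragraph{The term $\re$ for $\alpha>1$.} Now $d>4$. We allow many close pairs, and hide the increments of $b_\ell$ over those pairs behind the slope of a coarser random field. Adding noise cannot increase the total variation distance, so we bound that distance for $\sigma=0$.

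Take $\bar m^d\asymp n$, $\rho=\bar m/m\le\frac14$ and $\bar\eta=c\bar m^{-\alpha}$. With $S$ running over the cells of $\cQ_{\bar m}$ in $\Omega'$, let
\[
Z=\bar\eta\sum_S\chi_S\sum_{\gamma\in\{0,1,\dots\}^d}2^{-|\gamma|}\zeta_{S,\gamma}\,y_S^\gamma,\qquad A=\bigcup_Sy_S^{-1}(\Omega').
\]
Here $|\gamma|=\sum_j\gamma_j$ and the $\zeta_{S,\gamma}$ are i.i.d.\ with density $\psi^4$. The power series and each of its derivatives are uniformly bounded on $\Omega$. We may take $\eta=2^d\bar\eta$, and $|A|=4^{-d}$.

Condition on the design. Observations in different cells $S$ are independent. Fix $S$, label its sample points $X_1,\dots,X_M$, and let $y_1,\dots,y_M$ be their local coordinates, which are almost surely distinct. Let $I$ index the points that lie in $A$ and share their $\cQ_m$-cell with another point. The vector $(b_\ell(X_i))_{i\notin I}$ has the same law for $\ell=1,2$, and is independent of $Z$ and of $(b_\ell(X_i))_{i\in I}$. By data processing and the triangle inequality, it suffices to compare, for each $\ell$,
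\begin{equation}\label{compare}
\big(Z(X_i)+\mathbf 1_{i\in I}\,b_\ell(X_i)\big)_{i\le M}\qquad\text{with}\qquad\big(Z(X_i)\big)_{i\le M}.
\end{equation}

For a polynomial $p=\sum p_\gamma y^\gamma$ let $\|p\|_*=\sum2^{|\gamma|}|p_\gamma|$. This norm is submultiplicative, so the Lagrange polynomials
\[
L_i(y)=\prod_{j\ne i}\frac{(y-y_j)\cdot(y_i-y_j)}{|y_i-y_j|^2}\qquad\text{satisfy}\qquad\|L_i\|_*\le\prod_{j\ne i}\frac{3d}{|y_i-y_j|}.
\]
Define $s=(s_\gamma)_{|\gamma|<M}$ by $\bar\eta\sum_\gamma2^{-|\gamma|}s_\gamma y^\gamma=\sum_{i\in I}b_\ell(X_i)L_i(y)$. Since $\chi_S=1$ on $A\cap S$, the first vector in \eqref{compare} is obtained from the second by replacing $\zeta_S$ with $\zeta_S+s$. The shift $s$ is independent of $\zeta_S$, has mean zero, and satisfies $\sum_\gamma|s_\gamma|\le\rho^\alpha\sum_{i\in I}\|L_i\|_*$. By Lemma \ref{lem:shift}, the contribution of $S$ to $d_H^2$ is at most
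\[
C\rho^{4\alpha}M^3\sum_{i\in I}\prod_{j\ne i}\frac{(3d)^4}{|y_i-y_j|^4}.
\]
Given $M$, the $y_j$ are independent and uniform. If $i\in I$, some other $y_j$ lies within $\sqrt d\rho$ of $y_i$. Because $d>4$, the integral of $|y_i-y_j|^{-4}$ over such $y_j$ is $O(\rho^{d-4})$, and each remaining factor has bounded integral. The conditional mean of the last display is therefore at most $C^MM^5\rho^{d+4\alpha-4}$. The variable $M$ is binomial with bounded mean, so $\bE\,C^MM^5\lesssim1$. Summing over $S$,
\[
d_H^2\lesssim n\rho^{d+4\alpha-4}.
\]
This is at most $\frac14$ for a suitable $\rho\asymp n^{-1/(d+4\alpha-4)}$, and then $\delta^4\asymp n^{-4\alpha/d}\rho^{4\alpha}\asymp\re$. Finally $\eta^2\bar m^{-d}\asymp n^{-1-2\alpha/d}\le\tau^2/n\lesssim\cR_t$ by Proposition \ref{prop:lin}. Hence \eqref{fuzzy} gives $\cR_t\gtrsim\re$. \qed

\section{Upper Bound}

\subsection{Proof Sketch and Construction of the Estimator}

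We solve the equation with a pilot estimate of $\theta$, expand the true solution around the result, and estimate the first three terms of the expansion from fresh samples. Split the indices into disjoint sets $I_0,\dots,I_3$ of size $n'=\lfloor n/4\rfloor$. Let $P_m$ be the $L^2$ projection onto functions that are polynomials of degree less than $\alpha$ on each cell of $\cQ_m$. It acts cell by cell and is uniformly bounded on $L^\infty$ of each cell.

\begin{lemma}[Pilot]\label{lem:pilot}
There is an admissible estimator $\hat\theta$, built from $I_0$, with the following property. For each $\theta\in\Theta$ there is a random function $g\ge1$, determined by the observations in $I_0$ and constant on the cells of $\cQ_{m_0}$, such that $\sup_x\bE\,g(x)^p\lesssim1$ for every $p<\infty$ and $h=\theta-\hat\theta$ satisfies
\begin{gather}
|h|\lesssim\eps g,\qquad|h-P_mh|\lesssim m^{-\alpha}g\quad(m\ge m_0),\label{pilot1}\\
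|h(x)-h(y)|\lesssim\eps\min\{1,m_0|x-y|\}^{\alpha\wedge1}g(x)g(y).\label{pilot2}
\end{gather}
\end{lemma}

The proof is in Appendix \ref{app:pilot}. We write $\bE_0$ and $\Var_0$ for mean and variance given the observations in $I_0$. The letter $\cG$ denotes a factor of the form $C\|g\|_{p}^{r}$ with fixed $C,p,r$, which may change from line to line. All its moments are bounded.

\paragraph{Error Decomposition.} Put $u=u_\theta$, $u_0=u_{\hat\theta}$, $\Gamma=\Gamma_{\hat\theta}$, $H=E(h)$ and $v=Du_0+\be_{d+2}$. Subtracting the two equations \eqref{weak} shows that $U=D(u-u_0)$ satisfies
\begin{equation}\label{resolvent}
U=-\Gamma_\theta Hv\qquad\text{and}\qquad U=-\Gamma H(v+U).
\end{equation}
For a test function $\varphi$ let $w=\Gamma(\varphi\be_{d+1})$. Iterate the second identity three times and then apply the first. This gives
\begin{equation}\label{expansion}
\langle u,\varphi\rangle=\langle u_0,\varphi\rangle+\sum_{q=1}^3(-1)^q\sum_{\bi\in\{1,2,3\}^q}T_\bi(h_{i_1},\dots,h_{i_q})+\langle w,H\Gamma H\Gamma H\Gamma_\theta Hv\rangle,
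\end{equation}
where, for scalar functions $\phi_l$ acting by multiplication,
\[
T_\bi(\phi_1,\dots,\phi_q)=\langle w,\phi_1E_{i_1}\Gamma\phi_2E_{i_2}\cdots\Gamma\phi_qE_{i_q}v\rangle .
\]
We have $Du_0=\Gamma(\hat f\be_{d+1})$ and $w=\Gamma(\nabla(-\Delta)^{-1}\varphi,0,0)$, with $\Delta$ the Dirichlet Laplacian. Proposition \ref{prop:reg}(i) therefore gives
\begin{equation}\label{vw}
\|v\|_{10}\lesssim1,\qquad\|w\|_2\lesssim\|\varphi\|_{\cH^{-1}},\qquad\|w\|_{10}\lesssim|k|^{-1}\ \text{ if }\varphi=\varphi_k .
\end{equation}

\paragraph{Truncation.} For $q\ge2$ the kernel of $T=T_\bi$ need not be square integrable. We replace $T$ by
\begin{equation}\label{trunc}
T^m(\phi_1,\dots,\phi_q)=\sum_{j=1}^qT(P_m\phi_1,\dots,\phi_j,\dots,P_m\phi_q)-(q-1)\,T(P_m\phi_1,\dots,P_m\phi_q),
\end{equation}
where the $j$-th summand projects every argument except the $j$-th. For $q=1$ this is $T$ itself. Lemma \ref{lem:kernel} shows that $T^m$ has a kernel $\cK\in L^2(\Omega^q)$. We extend $T^m$ to the random measures below by integrating $\cK$ against them, which is almost surely well defined.

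\paragraph{Control Variates.} Let $R_j=Y_j-\hat\theta(X_j)\in\R^3$ be the residuals. Fix $\bi$. For $l\in\{1,2,3\}$ and nonempty $B\subset\{1,\dots,q\}$ put
\[
\mu_l^B=\frac1{n'}\sum_{j\in I_l}\Big(\prod_{b\in B}R_{j,i_b}\Big)\delta_{X_j},\qquad\mu_l^\emptyset=\frac1{n'}\sum_{j\in I_l}\delta_{X_j}-dx .
\]
Given powers of two $m_2,m_3\ge m_0$, define $\hat T_\bi$ for $q=1,2,3$ respectively as
\begin{align*}
&T_\bi(\mu_1^1),\\
&T_\bi^{m_2}(\mu_1^1,\mu_2^2)-\tfrac12T_\bi^{m_2}(\mu_1^{12},\mu_2^\emptyset)-\tfrac12T_\bi^{m_2}(\mu_1^\emptyset,\mu_2^{12}),\\
&T_\bi^{m_3}(\mu_1^1,\mu_2^2,\mu_3^3)-T_\bi^{m_3}(\mu_1^\emptyset,\mu_2^{12},\mu_3^3)-T_\bi^{m_3}(\mu_1^1,\mu_2^{23},\mu_3^\emptyset)+T_\bi^{m_3}(\mu_1^\emptyset,\mu_2^{123},\mu_3^\emptyset).
\end{align*}
Our estimate of $\langle u,\varphi\rangle$ is
\begin{equation}\label{estimator}
\hat u(\varphi)=\langle u_0,\varphi\rangle+\sum_{q=1}^3(-1)^q\sum_{\bi\in\{1,2,3\}^q}\hat T_\bi .
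\end{equation}
The terms containing some $\mu_l^\emptyset$ have mean zero. They cancel the large values of $\cK$ at nearby sample points, which is what makes the estimator optimal at low noise.

\subsection{Bounding the Approximation Error}

\begin{lemma}[Bias]\label{lem:bias}
$|\bE_0\hat u(\varphi)-\langle u,\varphi\rangle|\le\cG\,\|\varphi\|_{\cH^{-1}}\big(m_2^{-2\alpha}+\eps m_3^{-2\alpha}+\eps^4\big)$.
\end{lemma}

\begin{proof}
The sets $I_l$ give independent samples, so $\bE_0\hat T_\bi=T_\bi^{m_q}(h_{i_1},\dots,h_{i_q})$ for $q=2,3$, and the term $q=1$ is unbiased. Split every argument as $P_m\phi+(I-P_m)\phi$. Then \eqref{trunc} is the sum of the terms with at most one factor $I-P_m$, so $T-T^m$ is the sum of those with at least two. Proposition \ref{prop:reg}(i) and H\"older's inequality give $|T(\phi_1,\dots,\phi_q)|\lesssim\|w\|_2\|v\|_{10}\prod_l\|\phi_l\|_{10}$. They also bound the last term of \eqref{expansion} by $C\|w\|_2\|v\|_{10}\|h\|_{10}^4$. Now apply \eqref{pilot1} and \eqref{vw}.
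\end{proof}

\begin{lemma}[Plug-in error]\label{lem:plug}
$\|u-u_0\|_{\cH^1}\le\cG\eps$. If $\alpha\ge1$, then also $\|u-u_0\|_{\cH^2}\le\cG\eps m_0$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{resolvent}. If $\alpha\ge1$, then \eqref{pilot2} gives $|\nabla h|\lesssim\eps m_0g^2\le g^2$. The identity $\hat a\Delta u_0=\hat Vu_0-\hat f-\nabla\hat a\cdot\nabla u_0$ shows that $\|\Delta u_0\|_4\le\cG$. The difference $z=u-u_0$ satisfies
\[
-a\Delta z=\nabla a\cdot\nabla z-Vz+\nabla h_1\cdot\nabla u_0+h_1\Delta u_0-h_2u_0+h_3 .
\]
Hence $\pi^2\|z\|_{\cH^2}=\|\Delta z\|_2\le\cG\eps m_0$.
\end{proof}

\subsection{Bounding the Variance}

Set
\[
\beta=\alpha\wedge1\ \text{ if }4\alpha<d,\qquad\beta=0\ \text{ otherwise},
\]
so that $4\beta<d$ in all cases. Fix $m\ge m_0$. Let $\{e\}$ be an orthonormal basis of the range of $P_m$ in which each $e$ is supported in one cell $Q_e$. Each cell carries a bounded number of basis functions, and $|e|\lesssim m^{d/2}$. Let $\varrho(x,y)$ be one plus $m$ times the distance between the centers of the cells containing $x$ and $y$. Write $\varrho(x,e)$ for its value at $y\in Q_e$.

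For a finite family $F$ of vector fields, $|F(x)|$ denotes the Euclidean norm over all members and components, and operators act member by member. By the Marcinkiewicz--Zygmund theorem \cite[Section 5.5]{Gra}, an operator bounded on $L^p$ is bounded on such families, with a constant independent of their size. We also have
\begin{equation}\label{frame}
|(eF)_e|\lesssim m^{d/2}|F|\quad\text{pointwise}.
\end{equation}
Thus $\|(\Gamma(eF))_e\|_p\lesssim m^{d/2}\|F\|_p$. The next lemma shows that this bound survives a growing weight.

\begin{lemma}[Weighted square function]\label{lem:square}
For $2\le p<\infty$ and any finite family $F$,
\begin{equation}\label{sq1}
\big\|\big(\varrho(\cdot,e)^{2\beta}\,\Gamma(eF)\big)_e\big\|_p\lesssim m^{d/2}\|F\|_p .
\end{equation}
For $(i,j)\ne(1,1)$ and a single vector field $F$,
\begin{equation}\label{sq2}
\big\|\big(\varrho(\cdot,e)^{\beta}\,E_i\Gamma E_j(eF)\big)_e\big\|_5\lesssim m^{d/2-\beta}\|F\|_5 .
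\end{equation}
\end{lemma}

\begin{proof}
Split the member indexed by $e$ into its parts inside and outside $3Q_e$. Inside, $\varrho$ is bounded and the sets $3Q_e$ have bounded overlap. The $p$-th power of the norm of this part in \eqref{sq1} is therefore at most
\[
C\sum_e\|\Gamma(eF)\|_p^p\lesssim\sum_e\|eF\|_p^p\lesssim m^{dp/2}\|F\|_p^p .
\]
For $x\notin3Q_e$, the distance from $x$ to $Q_e$ is comparable to $\varrho(x,e)/m$. Proposition \ref{prop:reg}(ii) and the Cauchy--Schwarz inequality, applied to each member of $F$, give $|\Gamma(eF)(x)|^2\lesssim(m/\varrho(x,e))^{2d}\int_{Q_e}|F|^2$. Hence
\begin{equation}\label{far}
\sum_{e:\,x\notin3Q_e}\varrho(x,e)^{4\beta}|\Gamma(eF)(x)|^2\lesssim\int_\Omega m^{2d}(1+m|x-y|)^{4\beta-2d}|F(y)|^2\,dy .
\end{equation}
Since $4\beta<d$, the convolution kernel has $L^1$ norm $O(m^d)$. Young's inequality in $L^{p/2}$ completes the proof of \eqref{sq1}.

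For \eqref{sq2} we use Proposition \ref{prop:reg}(iii). With $1/p_0=1/5+1/d$,
\[
\|E_i\Gamma E_j(eF)\|_5\lesssim\|eF\|_{p_0}\le m^{-1}\|eF\|_5,
\]
so the inner part gains a factor $m^{-1}\le m^{-\beta}$. In the outer part the pointwise bound gains a factor $\varrho/m\lesssim(\varrho/m)^\beta$. The corresponding sum of squares is thus at most $Cm^{-2\beta}$ times the right side of \eqref{far}.
\end{proof}

For a nonempty $S\subset\{1,\dots,q\}$ and functions $\phi_l$, $l\notin S$, with $|\phi_l|\le g^3$, let $\cK_S$ be the kernel of $T_\bi^m$ when the arguments outside $S$ are frozen at the $\phi_l$. For a function $\Psi$ of $(x_l)_{l\in S}$, write $\|\Psi\|_g=\|\Psi\prod_{l\in S}g(x_l)^3\|_2$.

\begin{lemma}[Kernel bounds]\label{lem:kernel}
With $W=\cG\|w\|_{10}$,
\begin{align}
\|\cK_S\|_g&\le W\,m^{d(|S|-1)/2},\label{k0}\\
\|\varrho(x_1,x_2)^{2\beta}\cK\|_g&\le W\,m^{d/2}&&(q=2),\label{k1}\\
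\|\varrho(x_1,x_2)^{\beta}\cK\|_g&\le W\,m^{d/2-\beta}&&(q=2,\ \bi\ne(1,1)),\label{k2}\\
\|\varrho(x_1,x_2)^{\beta}\varrho(x_2,x_3)^\beta\cK\|_g&\le W\,m^{d}&&(q=3).\label{k3}
\end{align}
\end{lemma}

\begin{proof}
All the weights are constant on products of cells. Applying $P_m$ in one variable therefore does not increase any of these norms. Also $|P_m\phi_l|\lesssim g^3$. By \eqref{trunc}, it suffices to treat a form in which one argument $j\in S$ is unprojected, the other arguments in $S$ are projected, and the remaining ones are frozen at functions bounded by $Cg^3$. Since $\Gamma$ and the $E_i$ are self-adjoint, its kernel is
\[
\sum_{(e_l)_{l\in S\setminus\{j\}}}\ \prod_{l\in S\setminus\{j\}}e_l(x_l)\ \ F^-(x_j)\cdot E_{i_j}F^+(x_j),
\]
where, with $\phi_l=e_l$ for $l\in S\setminus\{j\}$,
\[
F^-=\Gamma\phi_{j-1}E_{i_{j-1}}\cdots\Gamma\phi_1E_{i_1}w,\qquad F^+=\Gamma\phi_{j+1}E_{i_{j+1}}\cdots\Gamma\phi_qE_{i_q}v .
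\]
Regard $F^\pm$ as families indexed by the basis functions they contain. For $l\in S\setminus\{j\}$ the weight $g(x_l)^3$ is constant on $Q_{e_l}$, so we absorb it by taking $\phi_l=g^3e_l$. By orthonormality, the $\|\cdot\|_g$ norm of the kernel is then at most $\|g^3|F^-||F^+|\|_2$.

We estimate this with H\"older's inequality, placing $w$, $v$ and each of the $q\le3$ factors $g^3$ in $L^{10}$. Every $\Gamma$ then acts on some $L^p$ with $2\le p\le10$. By \eqref{frame}, each of the $|S|-1$ basis indices costs a factor $m^{d/2}$. This proves \eqref{k0}.

For the other bounds $S=\{1,\dots,q\}$, and each factor $\varrho$ joins two neighboring arguments. It can be attached to the operator $\Gamma$ between them. For example, if $q=3$ and $j=1$, then $\varrho(y,e_3)$ is constant for $y\in Q_{e_2}$, so the weighted family $F^+$ equals
\[
\Big(\varrho(\cdot,e_2)^\beta\,\Gamma\Big[e_2g^3E_{i_2}\,\varrho(\cdot,e_3)^\beta\,\Gamma(e_3g^3E_{i_3}v)\Big]\Big)_{e_2,e_3}.
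\]
The case $j=3$ is symmetric. For $j=2$, one weight is attached to $F^-$ and one to $F^+$. Using \eqref{sq1} at each step in place of \eqref{frame} proves \eqref{k3}, and likewise \eqref{k1}. For \eqref{k2}, the only operator in the kernel is $E_{i_1}\Gamma E_{i_2}$ or its adjoint, and we apply \eqref{sq2} to $g^3v$ or $g^3w$.
\end{proof}

\begin{lemma}[Variance]\label{lem:var}
Let $\nu_q=\max\{\sigma,\tau(m_0/m_q)^\beta\}$ for $q=2,3$. Then
\begin{equation}\label{var}
\Var_0\hat u(\varphi)\le\cG\|w\|_{10}^2\Big(\frac{\tau^2}{n}+\frac{\nu_2^4m_2^d}{n^2}+\frac{\tau^6m_3^d}{n^2}+\frac{\tau^2\nu_3^4m_3^{2d}}{n^3}\Big).
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat one $\hat T_\bi$. Let $R,R',R''$ be residuals at independent points $X,X',X''$. By \eqref{scales}, \eqref{pilot1} and \eqref{pilot2}, conditionally on the pilot and these points, every fixed moment norm satisfies
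\begin{equation}\label{moments}
\|R\|\lesssim\tau g(X),\qquad\|R-R'\|\lesssim\nu_q\,\varrho(X,X')^\beta g(X)g(X').
\end{equation}
In the second bound $q\in\{2,3\}$ and $\varrho$ refers to $m=m_q$. It uses $m|x-y|\lesssim\varrho(x,y)$.

Write each measure in $\hat T_\bi$ as its mean plus a centered part, and expand by multilinearity. For $B\ne\emptyset$, the mean of $\mu_l^B$ has a density bounded by $C(\tau g)^{|B|}$. The measure $\mu_l^\emptyset$ is the centered part of the unweighted empirical measure. Consider a term whose centered arguments form a set $S\ne\emptyset$. It is an average over $(n')^{|S|}$ tuples of observations, and each summand is centered in each of its observations. The summands are orthogonal, and centering does not increase second moments. In every term of $\hat T_\bi$ the sets $B$ partition $\{1,\dots,q\}$. So \eqref{moments} and \eqref{k0} bound the second moment of our term by
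\[
\cG\|w\|_{10}^2\,\tau^{2q}m^{d(|S|-1)}n^{-|S|}.
\]
For $|S|=1$ this is covered by the first term of \eqref{var}. For $|S|=2$ and $q=3$ it is the third term.

There remains the case $|S|=q\ge2$. Here we add the contributions of all terms of $\hat T_\bi$ before estimating. Their sum is the average of the fully centered version of $\cK\Phi$, where
\[
\Phi=\begin{cases}
\frac12R_{i_1}(R'_{i_2}-R_{i_2})+\frac12(R_{i_1}-R'_{i_1})R'_{i_2},&q=2,\\[2pt]
(R_{i_1}-R'_{i_1})\,R'_{i_2}\,(R''_{i_3}-R'_{i_3}),&q=3,
\end{cases}
\]
and subscripts now denote components. Its second moment is at most $(n')^{-q}\bE_0(\cK\Phi)^2$.

If $\bi=(1,1)$, then $\Phi=-\frac12(R_1-R_1')^2$, and \eqref{moments} with \eqref{k1} gives the second term of \eqref{var}. For the other pairs, $|\Phi|\le(|R|+|R'|)|R-R'|$, and \eqref{k2} gives the factor $\tau^2\nu_2^2m_2^{d-2\beta}/n^2$. This is no larger, because $\tau m_2^{-\beta}\le\nu_2$. For $q=3$, \eqref{moments} and \eqref{k3} give the fourth term.
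\end{proof}

\subsection{Final Upper Bound}

The resolutions are chosen according to the frequency of the test function. For $K\in\{1,2,4,\dots,m_0\}$ put $J=(m_0/K)^d$ and
\begin{equation}\label{lambda}
\lambda_K=\min\Big\{\big(J\tau^4/\sigma^4\big)^{\frac1{d+4\alpha}},\ J^{\frac1{d+4\alpha-4\beta}}\Big\},
\end{equation}
where the first entry is $+\infty$ if $\sigma=0$. For $K\le|k|_\infty<2K$, compute $\hat u(\varphi_k)$ from \eqref{estimator}, with $m_2$ and $m_3$ equal to $m_0\lambda_K$ and $m_0\lambda_K^{1/2}$ rounded up to powers of two. The final estimator is
\[
\hat u=\sum_{|k|_\infty<2m_0}\hat u(\varphi_k)\,\varphi_k+\sum_{|k|_\infty\ge2m_0}\langle u_0,\varphi_k\rangle\,\varphi_k .
\]
It does not depend on $t$.

\begin{theorem}[Final upper bound]\label{thm:upper}
Let $t\le1$, or $t\le2$ if $\alpha\ge1$. Then
\[
\sup_{\theta\in\Theta}\bE\|\hat u-u_\theta\|_{\cH^t}^2\lesssim\rl+\rn+\re .
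\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:plug}, the frequencies $|k|_\infty\ge2m_0$ contribute at most $C\eps^2m_0^{2t-2}$. This is $O(\rl)$ by \eqref{scales}.

Fix a block $K\le|k|_\infty<2K$ and write $\lambda=\lambda_K$. Since $\beta\le\alpha$, we have $1\le\lambda\le J^{1/d}\le m_0$. Consequently
\begin{equation}\label{key}
\eps\le\lambda^{-\alpha}\le\lambda^{-\beta}.
\end{equation}

\emph{Bias.} The bracket in Lemma \ref{lem:bias} is at most $\eps^2\lambda^{-2\alpha}+\eps^3\lambda^{-\alpha}+\eps^4\le3\eps^2\lambda^{-2\alpha}$. For fixed $m_2,m_3$ the bias is a linear functional of $\varphi$. By duality, the squared biases in the block sum to at most $\cG K^{-2}\eps^4\lambda^{-4\alpha}$.

\emph{Variance.} Let $\vartheta=\max\{\sigma/\tau,\lambda^{-\beta}\}$ and $A=\vartheta^4\eps^2\lambda^d$. Then $\nu_2\le\tau\vartheta$ and $\nu_3\le\tau\vartheta\lambda^{\beta/2}$. By \eqref{scales}, the bracket in \eqref{var} is at most
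\[
C\,\frac{\tau^2}{n}\Big(1+A+\tau^2\eps^2\lambda^{d/2}+A\eps^2\lambda^{2\beta}\Big).
\]
The last term is at most $A$ by \eqref{key}. Next, $\tau\lesssim\vartheta$. Indeed, if $\tau=\sigma$ then $\vartheta=1$, and otherwise $\tau\asymp\eps\le\lambda^{-\beta}$. So the third term is $O(\sqrt A)$, and the whole expression is $O((1+A)\tau^2/n)$. The choice \eqref{lambda} gives $\vartheta^4\lambda^{d+4\alpha}\le J$, that is, $A\le J\eps^2\lambda^{-4\alpha}$. The block has $O(K^d)$ frequencies, and $K^d\tau^2/n\asymp\eps^2/J$. Combining these facts with \eqref{vw} and the bias bound, and averaging over the pilot, we obtain
\[
\sum_{K\le|k|_\infty<2K}|k|^{2t}\,\bE\big(\hat u(\varphi_k)-\langle u,\varphi_k\rangle\big)^2\lesssim\frac{\tau^2}{n}K^{d+2t-2}+K^{2t-2}\eps^4\lambda_K^{-4\alpha}.
\]

\emph{Summation.} The first terms sum to $O(\rl)$. The second term is the larger of two constant multiples of powers of $K$. A decreasing power sums to a constant times its value at $K=1$. A nondecreasing power sums to at most $1+\log_2m_0$ times its value at $K=m_0$. Since $\lambda_{m_0}=1$, the second terms sum to at most
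\[
C\eps^4\lambda_1^{-4\alpha}+C\eps^4m_0^{2t-2}\log m_0\lesssim(m_0\lambda_1)^{-4\alpha}+\rl .
\]
If the first entry of \eqref{lambda} is the minimum for $K=1$, then $m_0\lambda_1\asymp(n/\sigma^2)^{2/(d+4\alpha)}$ and $(m_0\lambda_1)^{-4\alpha}\asymp\rn$. This is always the case when $\tau=\sigma$. Otherwise $\tau>\sigma$, so $m_0^d\asymp n$ and
\[
(m_0\lambda_1)^{-4\alpha}\asymp n^{-\frac{4\alpha}{d}-\frac{4\alpha}{d+4\alpha-4\beta}}.
\]
For $4\alpha<d$ the right side is $\re$. For $4\alpha\ge d$ we have $\beta=0$, and it is at most $n^{-1-2\alpha/d}\lesssim\rl$.
\end{proof}

\paragraph{Remark.}
\begin{itemize}
\item For bounded $\varphi$ we have $\|w\|_{10}\lesssim\|\varphi\|_\infty$. With the resolutions for $K=1$, the estimator \eqref{estimator} therefore computes $\langle u,\varphi\rangle$ with mean squared error $O(\tau^2/n+\rn+\re)$. The proof of Theorem \ref{thm:lower} exhibits the barrier on the single smooth average $\varphi=f^\circ$.
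\item If only $f$ is sampled, $\langle u,\varphi\rangle$ is a linear functional of $f$, and a sample mean has error $n^{-1/2}$ in every dimension. Sampling $a$ changes this sharply. For $\sigma=1$, $\alpha=2$ and $d=100$, the best root mean squared error for the compliance is of order $n^{-2/27}$.
\item Lemma \ref{lem:plug} shows that the plug-in solver is already optimal in $H^1$ and $H^2$. An analysis in the natural metrics of DRM and PINN therefore cannot detect the barrier.
\end{itemize}

\section{Conclusion and Discussion}

\paragraph{Conclusion.} We determined the statistical limit of solving \eqref{pde} from random samples of all its data. It is the sum of the rate of the linearized problem and a homogenization barrier. The barrier is set by the largest laminate whose orientation the sample cannot detect. The orientation can be hidden by noise, by the absence of close pairs, or by the unknown slope of the coefficient at the sampling scale. A third-order correction with control variates attains the limit in each case.

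\paragraph{Discussion and Future Work.} The result has the following limitations.
\begin{itemize}
\item We count samples and not arithmetic operations. The estimator solves the pilot equation for many right-hand sides, and it uses $\alpha$, $\sigma$ and the uniform law of the design. We do not know whether a neural network trained on a single empirical loss can reach the same rates.
\item The upper bound assumes that $a$, $V$ and $f$ have the same smoothness. Rougher $V$ or $f$ may add further terms to the rate.
\item The coefficient $a$ is scalar. This is used in the reflection argument of Appendix \ref{app:reg} and in the identity $\Phi=-\frac12(R_1-R_1')^2$. The lower bounds apply to matrix coefficients as well, but the upper bound would need another argument.
\end{itemize}

\appendix

\section{Auxiliary Results for the Upper Bound}

\subsection{Regularity Result for the PDE Model}\label{app:reg}

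\begin{proof}[Proof of Proposition \ref{prop:reg}]
Write $\Gamma=\Gamma_\theta$ and $\Gamma F=Dz$. Reflect repeatedly across the faces of $\Omega$, extending $a$ and $V$ evenly, $z$ oddly, and the first $d+1$ components of $F$ with the parities of $(\nabla z,z)$. Because $a$ is scalar, the result is a periodic weak solution on $\R^d$ of
\[
-\nabla\cdot(a\nabla z)+Vz=-\nabla\cdot(F_1,\dots,F_d)+F_{d+1},
\]
with coefficients bounded in $C^\kappa$. Only interior estimates are therefore needed.

(i) For uniformly continuous elliptic coefficients, the interior $W^{1,p}$ estimate bounds $\nabla z$ in $L^p$ on a ball by the $L^p$ norm of the data and the $H^1$ norm of $z$ on a larger ball \cite[Section 7.1]{GM}. The term $Vz$ is moved to the right side and handled by finitely many applications of the Sobolev inequality. Together with the energy estimate, this proves (i) for $p\ge2$. Self-adjointness gives $1<p<2$.

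(ii) Suppose $F$ vanishes on $B(x,\rho)\cap\Omega$, where we may assume $\rho\le\sqrt d$. The folding map $\R^d\to\overline\Omega$ is $1$-Lipschitz and has bounded multiplicity on $B(x,\rho)$. So the extension of $z$ solves the homogeneous equation in that ball, and
\begin{equation}\label{mean}
|z(x)|^2\lesssim\rho^{-d}\int_{B(x,\rho)\cap\Omega}z^2,\qquad|Dz(x)|^2\lesssim\rho^{-d}\int_{B(x,\rho)\cap\Omega}|Dz|^2 .
\end{equation}
The first bound is local boundedness \cite[Theorem 8.17]{GT}. For the second, subtract from $z$ its mean over the ball and treat $-Vz$ as a bounded source. Then apply local boundedness, the interior $C^{1,\kappa}$ estimate \cite[Theorem 8.32]{GT} and the Poincar\'e inequality.

Let $O=B(x,\rho/2)\cap\Omega$. If $F'$ is supported in $O$, then \eqref{mean} gives $|\Gamma F'|\lesssim\rho^{-d/2}\|F'\|_2$ on the support of $F$. By self-adjointness, $\|\Gamma F\|_{L^2(O)}\lesssim\rho^{-d/2}\|F\|_1$. A second use of \eqref{mean} proves (ii).

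(iii) For $j\ne1$ we have $|E_jDz|=|z|$. By (i) and the Sobolev inequality, $E_j\Gamma$ maps $L^p$ to $L^{pd/(d-p)}$ for all $1<p<d$. By duality so does $\Gamma E_j$. Now take $1/p=\frac12+\frac1{2d}$, so that $pd/(d-p)$ is the conjugate exponent $p'>2$. For $F$ and $F'$ as in (ii), the first bound in \eqref{mean} gives $|E_j\Gamma F'|\lesssim\rho^{-d/p'}\|F'\|_p$ on the support of $F$. Hence $\|\Gamma E_jF\|_{L^{p'}(O)}\lesssim\rho^{-d/p'}\|F\|_1$, and the second bound in \eqref{mean} gives
\[
|\Gamma E_jF(x)|\lesssim\rho^{-2d/p'}\|F\|_1=\rho^{1-d}\|F\|_1 .
\]
This is an $L^1\to L^\infty$ bound between any two sets at distance $\rho$, so it also holds for the adjoint $E_j\Gamma$.
\end{proof}

\subsection{The Pilot Estimator}\label{app:pilot}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Let $S$ be a dyadic cube of side at least $1/m_0$, so that $n|S|\ge1$. Let $\mathsf b_S$ be the vector of an orthonormal basis of the polynomials of degree less than $\alpha$, for normalized Lebesgue measure on $S$. It is uniformly bounded on $3S$. The matrix
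\[
G_S=\frac{1}{n'|S|}\sum_{j\in I_0,\ X_j\in S}\mathsf b_S(X_j)\mathsf b_S(X_j)^\top
\]
has mean $I$. Call $S$ \emph{good} if $G_S\succeq I/2$. By Bernstein's inequality for each entry, $S$ fails to be good with probability at most $Ce^{-cn|S|}$.

On a good cube, let $p_S$ be the least squares polynomial fit to each component of the observations. Let $\theta_S$ be the Taylor polynomial of $\theta$ at the center of $S$. Componentwise, the coefficient vector of $p_S-\theta_S$ is
\[
G_S^{-1}\frac1{n'|S|}\sum_{j\in I_0,\ X_j\in S}\mathsf b_S(X_j)\big(\theta(X_j)-\theta_S(X_j)+\sigma\xi_j\big).
\]
The number of points in $S$, divided by $n|S|$, has bounded moments. It follows that every moment norm of $\mathbf 1_{S\text{ good}}\sup_{3S\cap\Omega}|p_S-\theta|$ is at most $C(|S|^{\alpha/d}+\sigma(n|S|)^{-1/2})$. If $S$ has side $2^i/m_0$, this is $O(2^{i\alpha}\eps)$ by \eqref{scales}.

For $Q\in\cQ_{m_0}$, let $p^Q=p_S$, where $S$ is the smallest good dyadic cube containing $Q$. If there is none, let $p^Q=0$. Put $\Delta_Q=\sup_{3Q\cap\Omega}|p^Q-\theta|$. If $S$ is the $i$-th ancestor of $Q$ with $i\ge1$, then the preceding one is not good. By the Cauchy--Schwarz inequality,
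\[
(\bE\Delta_Q^p)^{1/p}\lesssim\sum_{i\ge0}e^{-c2^{id}}2^{i\alpha}\eps+e^{-cn}\lesssim\eps .
\]

Take a smooth partition of unity $\{\pi_Q\}$ on $\overline\Omega$, with $\pi_Q$ supported in $2Q$ and derivatives of order $i$ bounded by $Cm_0^i$. Set $\tilde\theta=\sum_Q\pi_Qp^Q$. On $Q$ let $g=1+\eps^{-1}\max_{Q'\subset5Q}\Delta_{Q'}$, which has bounded moments. On $Q$ we have
\[
\tilde\theta-\theta_Q=\sum_{Q'\subset3Q}\pi_{Q'}(p^{Q'}-\theta_Q).
\]
By equivalence of norms on polynomials, the derivatives of this function of order $i\le\lceil\alpha\rceil$ are at most $Cm_0^i(\eps+\max_{Q'\subset3Q}\Delta_{Q'})$. On the same cell, $\theta-\theta_Q$ is $O(\eps)$ and has $(\alpha\wedge1)$-H\"older constant $O(\eps m_0^{\alpha\wedge1})$.

For $h=\theta-\tilde\theta$ these facts give $|h|\lesssim\eps g$, and hence \eqref{pilot2} when $|x-y|\ge1/m_0$. When $|x-y|<1/m_0$, we obtain \eqref{pilot2} by summing over the boundedly many cells met by the segment from $x$ to $y$. On a cell of $\cQ_m$, Taylor's theorem places $h$ within
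\[
Cm^{-\alpha}+C\eps g\,(m_0/m)^{\lceil\alpha\rceil}\lesssim m^{-\alpha}g
\]
of a polynomial of degree less than $\alpha$. This completes the proof of \eqref{pilot1} for $\tilde\theta$.

It remains to enforce admissibility. The bounds just proved give $\|\theta-\tilde\theta\|_{C^\kappa}\lesssim m_0^{-\alpha/2}\max g^2$. So $\tilde\theta$ is admissible unless $\max g\gtrsim m_0^{\alpha/4}$. By a union bound over the cells and Markov's inequality, this event has probability $O(\eps^p)$ for every $p$. Put $\hat\theta=\tilde\theta$ if $\tilde\theta$ is admissible. Otherwise put $\hat\theta=(1,0,0)$ and redefine $g=1/\eps$. On that event \eqref{pilot1} and \eqref{pilot2} follow directly from $\theta\in\Theta$, and the moments of $g$ remain bounded.
\end{proof}

\section{Tools for the Lower Bound}\label{app:tools}

The Hellinger distance is defined by $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It dominates the total variation distance and does not increase under Markov kernels. Its square is at most $\min\{2,\chi^2\}$ and is subadditive over product measures. For two laws with the same design marginal, $d_H^2$ is the average of its conditional values.

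The next lemma says that a centered random shift is visible only at second order, with a constant independent of the dimension.

\begin{lemma}\label{lem:shift}
Let $\zeta\in\R^r$ have independent coordinates with density $\psi^4$. Let $s\in\R^r$ be independent of $\zeta$, with $\bE s=0$ and $\sum_i|s_i|\le L$ almost surely. Then the laws of $\zeta+s$ and $\zeta$ satisfy $d_H^2\le CL^4$, where $C$ depends only on $\psi$.
\end{lemma}

\begin{proof}
Let $\Psi=\psi^{\otimes r}$ and $\Psi_s=\Psi(\cdot-s)$. Since $\|\psi\|_4=1$, we have $\|\Psi\|_4=1$, and all first and second partial derivatives of $\Psi$ have $L^4$ norms bounded independently of $r$. Taylor's formula and $\bE s=0$ give
\[
\|\Psi_s-\Psi\|_4\le CL,\qquad\|\bE\Psi_s-\Psi\|_4\le CL^2 .
\]
The two densities are $p=\Psi^4$ and $\bar p=\bE\Psi_s^4$. From $|x^4-y^4-4y^3(x-y)|\le4(x-y)^2(x^2+y^2)$ and the Cauchy--Schwarz inequality,
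\[
(\bar p-p)^2\le C\Psi^6(\bE\Psi_s-\Psi)^2+C(\bar p+p)\,\bE(\Psi_s-\Psi)^4 .
\]
Therefore
\[
d_H^2\le\int\frac{(\bar p-p)^2}{\bar p+p}\le C\|\Psi\|_4^2\,\|\bE\Psi_s-\Psi\|_4^2+C\,\bE\|\Psi_s-\Psi\|_4^4\le CL^4 .\qedhere
\]
\end{proof}

\end{document}
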